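\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\p}{\partial}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\rot}{\operatorname{\textbf{rot}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\begin{document}
\title{\textbf{Unique Continuation and Observability from Thick Sets for Stokes Equations with Dissipative Slip Laws in Uniformly $C^{1,\mathrm{Dini}}$ Domains}}
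\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stokes equations in a domain of $\R^n$, $n\geq2$, with an impermeable, uniformly $C^{1,\mathrm{Dini}}$ boundary. The domain may be unbounded and multiply connected. For every solution satisfying an energy inequality that controls the vorticity, we prove a H\"older-type unique continuation estimate at one time from any set that is thick for the path metric of the domain. An observability estimate over time sets of positive measure follows. No tangential boundary condition enters the proof. For the vorticity-free slip condition, and for the Navier condition with any time-independent measurable friction with values in $[0,+\infty]$, we prove that thickness is also necessary. In these cases it is equivalent to the spectral inequality and to null controllability, with constants independent of the friction.
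\end{abstract}

\noindent{\bf Keywords.} Stokes equations, Navier slip, unbounded domain, thick set, unique continuation estimate, observability estimate\\

\noindent\textbf{AMS Subject Classifications.} 93B07, 35Q30, 35B60

\section{Introduction and Main Results}

Fix $T>0$ and a domain $\Omega\subset\R^n$, $n\geq2$, bounded or not, with outward unit normal $\bn$. We are concerned with the equations
\begin{equation}\label{stokes}
\begin{cases}
\bu_t-\Delta\bu+\nabla p=0&\text{in }\Omega\times(0,T),\\
\nabla\cdot\bu=0&\text{in }\Omega\times(0,T),\\
\bu\cdot\bn=0&\text{on }\p\Omega\times(0,T).
\end{cases}
\end{equation}
They have to be completed by a law for the tangential velocity at the wall. Write $\rot\bu=(\p_iu_j-\p_ju_i)_{i,j}$. Two standard laws are the vorticity-free slip condition
\begin{equation}\label{free}
(\rot\bu)\,\bn=0
\end{equation}
and the Navier condition
\begin{equation}\label{navier}
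\big[(\nabla\bu+\nabla\bu^{\top})\bn\big]_{\rm tan}+\beta\bu=0 .
\end{equation}
We allow any Borel function $\beta:\p\Omega\to[0,+\infty]$. The value $+\infty$ means no slip.

Liu and Zhang \cite{LZ} considered \eqref{free} in a bounded, simply connected, planar $C^3$ domain. For every nonempty open $\omega\subset\Omega$ they proved
\begin{equation}\label{LZ}
\|\bu(t_2)\|_{L^2(\Omega)}\leq\Big(Ne^{\frac N{t_2-t_1}}\|\bu(t_2)\|_{L^2(\omega)}\Big)^{\alpha}\|\bu(t_1)\|_{L^2(\Omega)}^{1-\alpha},
\end{equation}
and they deduced observability from $\omega\times E$ when $|E|>0$. Their proof uses a stream function which solves the Dirichlet heat equation.

For the no-slip condition in smooth bounded domains, Chaves-Silva and Lebeau \cite{CL} proved the spectral inequality with constant $e^{N\sqrt\Lambda}$. Chaves-Silva, Souza and Zhang \cite{CSZ} derived from it \eqref{LZ} and observability for measurable sets, and a spectral inequality with $n-1$ observed components was obtained in \cite{CFS}. Observability from an open set during a time interval was proved for Navier conditions by Guerrero \cite{Gu}. Le Rousseau and Robbiano \cite{LRR} treat this problem for a general class of boundary conditions. With no information at the wall, estimates of logarithmic type are given in \cite{Bo}. For the heat equation, the observable sets are known to be exactly the thick sets in $\R^n$ \cite{EV,WWZZ} and in strips \cite{Eg}.

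We know of no such characterization for the Stokes equations in unbounded domains with boundary, where the pressure couples distant parts of the fluid. Nor do we know of a proof of \eqref{LZ} for the general law \eqref{navier}, even in a bounded domain. This paper gives both.

We first fix the notation. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. We write $C^\infty_{0,\sigma}(O)$ for the smooth divergence-free fields with compact support in $O$, and $L^2_\sigma(\Omega)$ for the closure of $C^\infty_{0,\sigma}(\Omega)$ in $L^2$. We put $H^1_\sigma(\Omega)=H^1(\Omega)\cap L^2_\sigma(\Omega)$. Throughout, $\Omega$ is \emph{uniformly $C^{1,\mathrm{Dini}}$} in the following sense.

\begin{itemize}
\item[\bf (H)] There are $a\in(0,1)$, a positive nondecreasing concave function $m$ on $(0,\infty)$ with $\int_0^1m(s)\,ds/s<\infty$, and $F\in C^1(\R^n)$ such that $\Omega=\{F>0\}$ and
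\[
|\nabla F|\leq1,\quad|\nabla F(x)-\nabla F(y)|\leq m(|x-y|),\quad|\nabla F|\geq a\text{ on }\{|F|\leq a\}.
\]
\end{itemize}
Examples are $\R^n$, half-spaces and layers, as well as bounded domains, exterior domains, straight pipes and periodic domains of class $C^{1,\epsilon}$, $\epsilon>0$. Let $\dist_\Omega(x,y)$ be the infimum of the lengths of the paths in $\Omega$ from $x$ to $y$, and let $\mathcal B(x,L)=\{y\in\Omega:\dist_\Omega(x,y)<L\}$. Euclidean balls are denoted by $B_r(x)$.

\begin{definition}
Let $\gamma,L,\kappa>0$ and $b\geq0$.

\noindent$(i)$ A measurable set $\omega\subset\Omega$ is \emph{$(\gamma,L)$-thick} if $|\omega\cap\mathcal B(x,L)|\geq\gamma$ for all $x\in\Omega$. It is \emph{thick} if this holds for some $\gamma,L>0$.

\noindent$(ii)$ A field $\bu\in C([0,T];L^2_\sigma(\Omega))$ with $\rot\bu\in L^2(\Omega\times(0,T))$ is a \emph{$(\kappa,b)$-dissipative solution} of \eqref{stokes} if, for $0\leq s<t\leq T$,
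\begin{gather}
(\bu(t)-\bu(s),\varphi)=\int_s^t(\bu,\Delta\varphi)\,dr\quad\text{for all }\varphi\in C^\infty_{0,\sigma}(\Omega),\label{weak}\\
\|\bu(t)\|^2+\kappa\int_s^t\|\rot\bu\|^2\,dr\leq\|\bu(s)\|^2+2b\int_s^t\|\bu\|^2\,dr.\label{energy}
\end{gather}
\end{definition}

A constant is called \emph{geometric} if it depends only on $n,a,m$. It is called \emph{structural} if it depends only on $n,a,m,\gamma,L,\kappa,b$. The letters $N,C,c$ denote positive constants whose values can change from line to line.

\begin{theorem}\label{main}
Assume {\rm(H)}. There are structural constants $N>0$ and $\alpha\in(0,1)$ such that the following holds for every $T>0$, every $q\in[1,2]$ and every $(\kappa,b)$-dissipative solution $\bu$.

\noindent$(i)$ If $\omega$ is $(\gamma,L)$-thick and $0\leq t_1<t_2\leq T$, then
\begin{equation}\label{interp}
\|\bu(t_2)\|\leq\Big(Ne^{\frac N{t_2-t_1}}\|\bu(t_2)\|_{L^q(\omega)}\Big)^{\alpha}\Big(e^{b(t_2-t_1)}\|\bu(t_1)\|\Big)^{1-\alpha}.
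\end{equation}

\noindent$(ii)$ Let $D\subset\Omega\times(0,T)$ and $E\subset(0,T)$ be measurable, with $|E|>0$. If the slice $D_t=\{x:(x,t)\in D\}$ is $(\gamma,L)$-thick for each $t\in E$, then
\begin{equation}\label{obs}
\|\bu(T)\|\leq Ne^{bT+\frac N{|E|}}\int_E\|\bu(t)\|_{L^q(D_t)}\,dt .
\end{equation}
\end{theorem}

For the laws \eqref{free} and \eqref{navier}, the hypothesis on $\omega$ cannot be weakened.

\begin{theorem}\label{equiv}
Assume {\rm(H)}. Let $A$ be the Stokes operator associated with \eqref{free}, or with \eqref{navier} for a Borel function $\beta:\p\Omega\to[0,+\infty]$ (see Section~2). For a measurable set $\omega\subset\Omega$, the following are equivalent.
\begin{itemize}
\item[$(a)$] $\omega$ is thick.
\item[$(b)$] There are $N$ and $\alpha\in(0,1)$ such that \eqref{LZ} holds for all $\bu(t)=e^{-tA}\bu_0$ and all $0\leq t_1<t_2$.
\item[$(c)$] There is $N$ such that $\|\bv\|\leq Ne^{N\sqrt\Lambda}\|\bv\|_{L^2(\omega)}$ for all $\Lambda\geq0$ and all $\bv$ in the range of the spectral projection $\chi_{[0,\Lambda]}(A)$.
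\item[$(d)$] There is $N$ such that $\|e^{-TA}\bu_0\|\leq Ne^{N/|E|}\int_E\|e^{-tA}\bu_0\|_{L^2(\omega)}dt$ for all $\bu_0$, all $T>0$ and all $E\subset(0,T)$ of positive measure.
\item[$(e)$] There are $T,N>0$ such that $\|e^{-TA}\bu_0\|^2\leq N\int_0^T\|e^{-tA}\bu_0\|^2_{L^2(\omega)}dt$ for all $\bu_0$.
\end{itemize}
If $\omega$ is $(\gamma,L)$-thick, the constants in $(b)$--$(d)$ depend only on $n,a,m,\gamma,L$. In particular they do not depend on $\beta$.
\end{theorem}

The proof of \eqref{interp} has three steps. $(a)$ By analyticity, smallness of $\bu(t_2)$ on $\omega$ makes the vorticity small away from the wall during a short time $h$ before $t_2$. $(b)$ A Carleman estimate, with a weight whose slope grows in time, confines the rest of the vorticity to a wall layer of width $O(h)$, with no loss of a power of $h$. $(c)$ Vorticity in such a layer gives $\|\bu\|\lesssim h\|\rot\bu\|$ up to small errors. Then \eqref{energy} forces the energy to drop by a factor $e^{-c/h}$. The necessity of thickness is proved by counting dimensions, which yields initial data whose long-range pressure effects are small.

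Several ideas are borrowed. The use of analyticity in step $(a)$ follows \cite{AEWZ,CSZ}. Carleman estimates for the vorticity, which has no boundary condition, are used in \cite{CL}. Weights with a time-dependent slope appear in the backward uniqueness theorem of \cite{ESS}. A convexified weight in a collar cut off at the wavelength scale is used in \cite{LW} for scalar degenerate elliptic operators. We pass from \eqref{interp} to \eqref{obs} by the telescoping method of \cite{PW}, partitioning $E$ by measure as in \cite{LW}. The dimension count is in the spirit of Landau's density theorems \cite{La}.

We add some comments on the scope of the results.
\begin{itemize}
\item The solutions in \cite{LZ} are $(1,0)$-dissipative. In a bounded domain every set of positive measure is thick. So Theorem~\ref{main} contains \cite[Theorem~1.1]{LZ}. In a bounded domain, by Fubini's theorem, \eqref{obs} applies to every $D$ of positive measure.
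\item Theorem~\ref{main} also covers bounded friction matrices that are only measurable in space and time, and differences of solutions under nonlinear laws such as Tresca friction (Proposition~\ref{laws}).
\item The path metric matters. In a U-shaped channel with two infinite parallel arms, one arm is thick with respect to Euclidean balls. By Theorem~\ref{equiv} it is not an observable set.
\item All components of $\bu$ are observed and the wall is impermeable. Thus we do not recover the results on $n-1$ components in \cite{CFS}, or those on traction conditions in \cite{LRR}.
\end{itemize}

Section 2 collects the tools, and Section 3 contains the proofs of the two theorems. Control problems are treated in Section 4. Two elementary lemmas are proved in the Appendix.

\section{Some Preliminaries}

We may replace $m(s)$ by $\int_1^2m(\lambda s)\psi(\lambda)\,d\lambda$, where $0\leq\psi\in C_0^\infty(1,2)$ has integral one. The new function is concave, nondecreasing and lies between $m$ and $2m$. Hence we assume from now on that $m$ is smooth and
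\begin{equation}\label{msmooth}
s|m'(s)|+s^2|m''(s)|\leq Nm(s).
\end{equation}
The first lemma lists what we use about $\Omega$. The function $d$ is a regularized distance in the sense of Lieberman \cite{Li}. The proof is in the Appendix.

\begin{lemma}\label{geom}
There are geometric constants $s_0,r_0\in(0,1/4]$ and $N$, a function $d\in C^1(\R^n)\cap C^\infty(\Omega)$, and a smooth vector field $X$ on $\R^n$ with flow $\Theta_s$, with the following properties. We write $\Omega_s=\{d>s\}$.

\noindent$(i)$ $\Omega=\{d>0\}$ and $|\nabla d|\leq2$. On $\{0<d\leq s_0\}$ one has $|\nabla d|\geq1/N$ and $|D^jd|\leq Nd^{1-j}m(d)$ for $j=2,3,4$.

\noindent$(ii)$ $|X|+|DX|\leq N$, and $d(\Theta_sx)\geq\min\{d(x)+s,s_0\}$ for $x\in\Omega$ and $s\geq0$. In particular $\Theta_s(\Omega)\subset\Omega_s$ for $0\leq s<s_0$.

\noindent$(iii)$ $|B_R(x)\cap(\Omega\setminus\Omega_s)|\leq N(1+R)^ns$ for all $x\in\R^n$, $R>0$ and $0<s<s_0$.

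\noindent$(iv)$ $\Omega$ is covered by \emph{cells} $U_i=\Omega\cap B_{r_0}(x_i)$, with $|x_i-x_j|\geq r_0/2$ for $i\neq j$. Each cell is star-shaped with respect to a ball of radius $r_0/8$.
\end{lemma}

Two classical results on domains star-shaped with respect to a ball therefore hold on the cells with geometric constants. First, each $g\in L^2(U_i)$ of mean zero is the divergence of some $\bz\in H_0^1(U_i)$ with $\|\bz\|_{H^1}\leq N\|g\|_{L^2}$ (Bogovskii's lemma, \cite[Lemma III.3.1]{Ga}). Second, Korn's second inequality holds \cite{KO}. Summing it over the cells, which have bounded overlap, gives
\begin{equation}\label{korn}
\|\nabla\bv\|^2\leq N\big(\|\nabla\bv+\nabla\bv^\top\|^2+\|\bv\|^2\big),\qquad\bv\in H^1(\Omega).
\end{equation}
By $(ii)$, $X\cdot\bn\leq-1/2$ on $\p\Omega$. So the divergence theorem for $|\bv|^2X$ gives
\begin{equation}\label{trace}
\|\bv\|^2_{L^2(\p\Omega)}\leq N\|\bv\|\,\|\bv\|_{H^1(\Omega)}.
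\end{equation}
We also recall that, in any domain, $L^2_\sigma(\Omega)$ is the orthogonal complement of $\{\nabla p\in L^2(\Omega):p\in H^1_{loc}(\Omega)\}$ \cite[Theorem III.1.1]{Ga}.

The next lemma takes the place of the stream function. It needs no assumption on the topology or the size of $\Omega$.

\begin{lemma}\label{recover}
Let $\bu\in L^2_\sigma(\Omega)$ with $W=\rot\bu\in L^2(\Omega)$, and let $0<s<s_0$. Then, with $N$ geometric,
\begin{gather}
\|\bu\|\leq N\int_0^s\|W\|_{L^2(\Omega_r)}\,dr+N\sup_{\varphi\in C^\infty_{0,\sigma}(\Omega_s),\ \|\varphi\|\leq1}|(\bu,\varphi)|,\label{rec1}\\
\|\bu\|^2_{L^2(\Omega\setminus\Omega_s)}\leq Ns\|\bu\|\big(\|\bu\|+\|W\|\big).\label{rec2}
\end{gather}
\end{lemma}
\begin{proof}
For $\varphi\in C^\infty_{0,\sigma}(\Omega)$ and $0\leq r\leq s$, define the Piola transform $\varphi^r$ by
\[
\varphi^r(\Theta_ry)=\frac{D\Theta_r(y)\varphi(y)}{\det D\Theta_r(y)}.
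\]
Then $\varphi^r\in C^\infty_{0,\sigma}(\Omega_r)$ and $\|\varphi^r\|\leq e^{Nr}\|\varphi\|$. Differentiating the definition gives $\p_r\varphi_j^r=\sum_i\p_i(\varphi_i^rX_j-X_i\varphi_j^r)$. Hence
\[
\frac d{dr}(\bu,\varphi^r)=-\sum_{i,j}\int_\Omega W_{ij}\varphi_i^rX_j\,dx,\qquad
|(\bu,\varphi-\varphi^s)|\leq N\|\varphi\|\int_0^s\|W\|_{L^2(\Omega_r)}\,dr .
\]
Taking the supremum over $\|\varphi\|\leq1$ gives \eqref{rec1}. Now let $\varphi\to\bu$ in $L^2$. Then $\varphi^s$ tends to a field $\bu^s$ which vanishes outside $\Omega_s$, and
\[
\|\bu-\bu^s\|^2=2(\bu,\bu-\bu^s)+\|\bu^s\|^2-\|\bu\|^2\leq Ns\|\bu\|(\|W\|+\|\bu\|).
\]
This gives \eqref{rec2}.
\end{proof}

Let $\bu$ be a dissipative solution and $W=\rot\bu$. Take $\varphi=(\p_j\psi)e_i-(\p_i\psi)e_j$ in \eqref{weak}, with $\psi\in C_0^\infty(\Omega)$, and use $\nabla\cdot\bu=0$. We obtain
\begin{equation}\label{vort}
W_t=\Delta W,\qquad\Delta u_j=\sum_i\p_iW_{ij}\qquad\text{in }\Omega\times(0,T).
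\end{equation}
In particular $W$ is smooth there. The following standard bound is proved in the Appendix. Here $|D^kf|$ is the largest modulus of a spatial derivative of order $k$.

\begin{lemma}\label{analytic}
Let $0\leq t_1<t_2<T$, $\ell=t_2-t_1\leq1$, $r\leq1$ and $B_{3r}(y)\subset\Omega$. There is $N=N(n,r)$ such that, for $x\in B_{2r}(y)$, $t_2-\ell/2\leq t\leq t_2$ and $k\geq0$,
\[
|D^k\bu(x,t_2)|+|D^kW(x,t)|\leq N^kk!\,e^{N/\ell}M,
\]
where $M=\|\bu(t_2)\|_{L^2(B_{3r}(y))}+\|W\|_{L^2(B_{3r}(y)\times(t_1,t_2))}$.
\end{lemma}

We shall combine it with Vessella's theorem \cite{Ve}, in the form given in \cite[Lemma 2.1]{CSZ}; see also \cite{AEWZ}.

\begin{lemma}\label{vessella}
Let $f$ be real analytic in $B_{2r}(y)$, with $|D^kf|\leq Mk!(\varrho r)^{-k}$ there for all $k\geq0$ and some $\varrho\in(0,1]$. If $S\subset B_r(y)$ is measurable and $|S|\geq\gamma'>0$, then
\[
\|f\|_{L^\infty(B_r(y))}\leq N\|f\|_{L^1(S)}^\theta M^{1-\theta},
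\]
where $N$ and $\theta\in(0,1)$ depend only on $n,r,\varrho,\gamma'$.
\end{lemma}

We end this section with the wall laws. For \eqref{navier}, set $\D\bu=(\nabla\bu+\nabla\bu^\top)/\sqrt2$ and, with the convention $\infty\cdot0=0$,
\[
\mathfrak a(\bu,\bv)=(\D\bu,\D\bv)+\int_{\p\Omega}\beta\,\bu\cdot\bv,\qquad
\mathcal V=\Big\{\bu\in H^1_\sigma(\Omega):\int_{\p\Omega}\beta|\bu|^2<\infty\Big\}.
\]
For \eqref{free}, take instead $\D\bu=\rot\bu/\sqrt2$, omit the boundary term, and let $\mathcal V=\{\bu\in L^2_\sigma(\Omega):\rot\bu\in L^2(\Omega)\}$. Both forms are nonnegative, densely defined and closed. In the first case closedness follows from \eqref{korn}, \eqref{trace} and Fatou's lemma. The \emph{Stokes operator} $A$ is the self-adjoint operator in $L^2_\sigma(\Omega)$ defined by $(\mathfrak a,\mathcal V)$.

\begin{prop}\label{laws}
The following fields are $(\kappa,b)$-dissipative solutions. In $(i)$ and $(iii)$, $\kappa$ and $b$ are geometric. In $(ii)$ they depend also on $\|B\|_{L^\infty}$. In $(ii)$ and $(iii)$, $\D$ is the operator of the Navier case.

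\noindent$(i)$ $\bu(t)=e^{-tA}\bu_0$, with $\bu_0\in L^2_\sigma(\Omega)$.

\noindent$(ii)$ Any $\bu\in L^2(0,T;H^1_\sigma)$ with $\bu_t\in L^2(0,T;(H^1_\sigma)')$ such that, for a.e.\ $t$,
\[
\langle\bu_t,\bv\rangle+(\D\bu,\D\bv)+\int_{\p\Omega}B\bu\cdot\bv=0\quad\text{for all }\bv\in H^1_\sigma(\Omega),
\]
where $B\in L^\infty(\p\Omega\times(0,T);\R^{n\times n})$.

\noindent$(iii)$ The difference of two fields $\bu^1,\bu^2\in H^1(0,T;L^2_\sigma)\cap L^2(0,T;H^1_\sigma)$ such that, for $i=1,2$ and a.e.\ $t$, $j_t(\bu^i)<\infty$ and
\[
(\bu^i_t-\bff,\bv-\bu^i)+(\D\bu^i,\D(\bv-\bu^i))+j_t(\bv)-j_t(\bu^i)\geq0\quad\text{for all }\bv\in H^1_\sigma(\Omega).
\]
Here $\bff\in L^2(\Omega\times(0,T))$, and $j_t(\bv)\in(-\infty,+\infty]$ depends only on $t$ and on the trace of $\bv$. Tresca friction \cite{Fu} is the case $j_t(\bv)=\int_{\p\Omega}g(x,t)|\bv|$ with $g\geq0$.
\end{prop}
\begin{proof}
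For both choices of $\D$ one has $(\D\bu,\D\varphi)=-(\bu,\Delta\varphi)$ when $\varphi\in C^\infty_{0,\sigma}(\Omega)$. This gives \eqref{weak}; in $(iii)$ take $\bv=\bu^i\pm\varphi$.

In $(i)$ and $(iii)$ we have $\frac12\frac d{dt}\|\bu\|^2+\|\D\bu\|^2\leq0$. For $(iii)$ this is seen by testing each inequality with the other solution and adding. In $(ii)$, by \eqref{trace}, the same expression is at most $N\|B\|_{L^\infty}\|\bu\|\|\bu\|_{H^1}$. Now \eqref{energy} follows, directly for the law \eqref{free}, and from \eqref{korn} and Young's inequality in the other cases.
\end{proof}

\section{Unique Continuation Estimates}

We begin with an interior estimate and a Carleman estimate near the wall, and combine them to prove Theorem~\ref{main}. The necessity of thickness is treated at the end of the section.

By \eqref{energy} and Gronwall's lemma, $e^{-bt}\|\bu(t)\|$ is nonincreasing. In Lemma~\ref{interior} and Proposition~\ref{key}, $\bu$ is $(\kappa,b)$-dissipative, $W=\rot\bu$, $\omega$ is $(\gamma,L)$-thick, and
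\begin{equation}\label{norm}
t_2<T,\quad0<\ell=t_2-t_1\leq1,\quad\|\bu(t_1)\|=1,\quad\varepsilon:=\|\bu(t_2)\|_{L^q(\omega)}\leq1 .
\end{equation}
Then $\|\bu(t)\|\leq e^b$ on $[t_1,t_2]$, and $\int_{t_1}^{t_2}\|W\|^2dt$ is bounded by a structural constant.

\begin{lemma}\label{interior}
For each $s\in(0,s_0)$ there are $N_s>0$ and $\theta_s\in(0,1)$, depending only on $s$ and the structural parameters, such that for $0<h\leq\ell/2$
\[
\|\bu(t_2)\|_{L^2(\Omega_s)}\leq e^{N_s/\ell}\varepsilon^{\theta_s},\qquad
\|W(t_2-h)\|_{H^1(\Omega_s)}\leq e^{N_s/\ell}\big(\varepsilon^{\theta_s}+e^{-\theta_s/h}\big).
\]
\end{lemma}
\begin{proof}
In this proof constants may depend on $s$. Fix $x\in\Omega_s$. By Lemma~\ref{geom}$(iii)$ there is $s'\in(0,s]$, independent of $x$, such that $\omega\cap\mathcal B(x,L)\cap\Omega_{s'}$ has measure at least $\gamma/2$. Put $r=s'/8$. Covering $B_L(x)$ by a bounded number of balls of radius $r/2$, we find $y_0\in\mathcal B(x,L)\cap\Omega_{s'}$ with $|\omega\cap B_r(y_0)|\geq c$.

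Take a path in $\Omega$ of length less than $L$ from $y_0$ to $x$. Apply $\Theta_{s'}$ to it, and join the new endpoints to the old ones by flow lines. By Lemma~\ref{geom}$(ii)$ the result is a path in $\Omega_{s'}$ of bounded length. Thus there are points $y_0,\dots,y_J=x$ in $\Omega_{s'}$ with $|y_j-y_{j-1}|\leq r$, where $J$ does not depend on $x$. The balls $B_{3r}(y_j)$ lie in $O_x=\Omega\cap B_R(x)$, with $R=(J+3)r$. Set
\[
\varepsilon(x)=\|\bu(t_2)\|_{L^1(\omega\cap O_x)},\qquad M(x)=\|\bu(t_2)\|_{L^2(O_x)}+\|W\|_{L^2(O_x\times(t_1,t_2))}.
\]
Young's convolution inequality and Fubini's theorem give
\begin{equation}\label{sum}
\|\varepsilon(\cdot)\|_{L^2(\Omega_s)}\leq N\varepsilon,\qquad\|M(\cdot)\|_{L^2(\Omega_s)}\leq N .
\end{equation}

Let $\mathcal M=e^{N/\ell}M(x)$, with $N$ from Lemma~\ref{analytic}. Apply Lemma~\ref{vessella} to $\bu(t_2)$, first with $S=\omega\cap B_r(y_0)$, and then with $S=B_r(y_{j-1})\cap B_r(y_j)$ for $j=1,\dots,J$. We get $|\bu(t_2)|\leq N\varepsilon(x)^\theta\mathcal M^{1-\theta}$ on $B_r(x)$ for some $\theta\in(0,1)$.

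For a unit vector $e$, Lemma~\ref{analytic} shows that $z\mapsto\bu(x+ze,t_2)$ extends holomorphically to a disc $|z|<c\leq r$, with bound $N\mathcal M$. By the two-constants theorem in the two half-discs, the preceding estimate holds on $|z|\leq c/2$ with a smaller $\theta$. Cauchy's inequalities then bound the directional derivatives at $x$. Polarization, which costs a factor $k^k/k!\leq e^k$, gives
\begin{equation}\label{jets}
|D^k\bu(x,t_2)|\leq N^{k+1}k!\,\mathcal E\quad(k\geq0),\qquad\mathcal E:=\varepsilon(x)^\theta\mathcal M^{1-\theta}.
\end{equation}

Let $w$ be an entry of $W$ or of $\nabla W$. Then $\p_t^jw=\Delta^jw$. Since $(2j+2)!\leq N^{j+1}(j!)^2$, \eqref{jets} and Lemma~\ref{analytic} give a constant $N_1$ with
\[
|\p_t^jw(x,t_2)|\leq N_1^{j+1}(j!)^2\mathcal E,\qquad|\p_t^jw(x,t)|\leq N_1^{j+1}(j!)^2\mathcal M
\]
for $t_2-\ell/2\leq t\leq t_2$. Use Taylor's formula in time at $t_2$, with remainder of order $k=\lfloor1/(eN_1h)\rfloor$. With the convention $0^0=1$, it gives
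\[
|w(x,t_2-h)|\leq N_1\sum_{0\leq j<k}(N_1hj)^j\mathcal E+N_1(N_1hk)^k\mathcal M\leq N\big(\mathcal E+e^{-c/h}\mathcal M\big).
\]
Take the $L^2(\Omega_s)$ norm in $x$ of this inequality and of \eqref{jets} with $k=0$. H\"older's inequality and \eqref{sum} finish the proof, with $\theta_s=\min\{\theta,c\}$.
\end{proof}

In the next lemma, the term $-\log d$ of the weight produces the factor $d^{-2}$ on the left. This factor will allow us to cut off at distance $O(1/\tau)$ from the wall without loss.

\begin{lemma}\label{carleman}
There are geometric constants $K\geq2$, $\delta\in(0,s_0)$ and $N$, and a smooth function $\phi$ on $(0,\delta)$ with $s\leq\phi(s)\leq2s$, with the following property. Let $\tau(t)$ be a positive multiple of $t$, and let $\rho$ be a smooth function of $t>0$ with
\begin{equation}\label{rho}
|\rho'|\leq\tau^2,\qquad|\rho''|\leq\tau^3 .
\end{equation}
Put $\Phi=\tau\phi(d)-\log d+\rho$ and $Q=\{(x,t):t>0,\ K/\tau(t)<d(x)<\delta\}$. Then
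\begin{equation}\label{carl}
\iint\tau^2d^{-2}e^{2\Phi}w^2\leq N\iint e^{2\Phi}|w_t-\Delta w|^2\qquad\text{for all }w\in C_0^\infty(Q).
\end{equation}
\end{lemma}
\begin{proof}
Let $g(s)=m(s)/s$. By concavity $g$ is nonincreasing, so $g\geq m(1)$ on $(0,1)$. For $K\geq2$ to be fixed, choose $\delta<s_0$ with $K\int_0^\delta g\leq1$. Then $m(\delta)\leq1/K$. Define $\phi$ by
\[
\phi(0)=0,\qquad\phi'(0)=1,\qquad\phi''=Kg,
\]
so that $1\leq\phi'\leq2$. Below, $N$ and $c$ are geometric and independent of $K$ and $\delta$.

Write $f(s)=\tau\phi(s)-\log s$ and $\Gamma=f''(d)=K\tau g(d)+d^{-2}$. On $Q$, using \eqref{msmooth},
\begin{equation}\label{f}
\frac\tau2\leq f'(d)\leq2\tau,\qquad d|f'''(d)|+d^2|f^{(4)}(d)|\leq N\Gamma,\qquad\tau g(d)\leq\frac\Gamma K .
\end{equation}
We have $D^2\Phi=\Gamma\,\nabla d\otimes\nabla d+f'(d)D^2d$. By Lemma~\ref{geom}$(i)$, the last matrix has norm at most $N_0\tau g(d)$ with $N_0$ geometric. Put
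\[
\eta=2N_0\tau g(d),\qquad V=|\nabla\Phi|^2+\Phi_t,\qquad v=e^\Phi w .
\]
Then $e^\Phi(\Delta w-w_t)=Sv+Pv+\eta v$, where
\[
Sv=\Delta v+Vv,\qquad Pv=-v_t-2\nabla\Phi\cdot\nabla v-(\Delta\Phi+\eta)v .
\]
Integration by parts gives
\begin{equation}\label{cross}
\begin{split}
2\iint Sv\,Pv={}&\iint\big[4D^2\Phi(\nabla v,\nabla v)+2\eta|\nabla v|^2\big]\\
&+\iint\big[V_t+2\nabla\Phi\cdot\nabla V-2\eta V-\Delta(\Delta\Phi+\eta)\big]v^2 .
\end{split}
\end{equation}
The first integrand on the right is nonnegative by the choice of $\eta$.

Next, $\tau''=0$, $\nabla\Phi\cdot\nabla\Phi_t=\tau'f'(d)\phi'(d)|\nabla d|^2$ and $|\rho''|\leq\tau^3\leq N\tau^2\Gamma/K$. Therefore
\begin{align*}
V_t+2\nabla\Phi\cdot\nabla V&=\rho''+4\nabla\Phi\cdot\nabla\Phi_t+4D^2\Phi(\nabla\Phi,\nabla\Phi)\\
&\geq c(\tau\tau'+\tau^2\Gamma)-NK^{-1}\tau^2\Gamma .
\end{align*}
The remaining terms are small. Indeed, \eqref{msmooth}, \eqref{rho}, \eqref{f}, Lemma~\ref{geom}$(i)$ and the bounds $m(d)\leq1/K$, $\tau d>K$ give
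\begin{gather*}
|\eta V|\leq N\tau g(d)(\tau^2+\tau'd)\leq NK^{-1}(\tau^2\Gamma+\tau\tau'),\\
|\Delta(\Delta\Phi+\eta)|\leq N\Gamma d^{-2}\leq NK^{-2}\tau^2\Gamma,\\
\eta^2\leq N\tau^2m(d)^2d^{-2}\leq NK^{-2}\tau^2\Gamma .
\end{gather*}
For large $K$, \eqref{cross} now yields
\[
\frac c2\iint\tau^2\Gamma v^2\leq\iint|Sv+Pv|^2\leq2\iint e^{2\Phi}|w_t-\Delta w|^2+\frac N{K^2}\iint\tau^2\Gamma v^2 .
\]
Fix $K$ so large that the last term can be absorbed. Since $\Gamma\geq d^{-2}$, \eqref{carl} follows.
\end{proof}

\begin{prop}\label{key}
There are positive structural constants $N,\theta,\mu,h_0$, with $\theta<1$, such that under \eqref{norm}
\begin{equation}\label{keyest}
\|\bu(t_2)\|^2\leq e^{N/\ell}\big(e^{N/h}\varepsilon^{2\theta}+e^{-\mu/(2h)}\big)\quad\text{for }0<h\leq\min\{h_0,\ell/2\}.
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: the parameters.} Translate time so that $t_2=h$. Then $[-h,h]\subset[t_1,t_2]$. Take $K,\delta,\phi$ from Lemma~\ref{carleman} and $\theta_s$ from Lemma~\ref{interior}. Put $\nu=\theta_{\delta/2}/4<1/4$. Fix $\psi\in C_0^\infty(1/4,3/4)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[3/8,5/8]$. Set
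\[
\tau(t)=\frac{\nu t}{h^2},\qquad\rho(t)=\frac\mu h\,\psi\Big(\frac th\Big),\qquad I=\Big[\frac h4,\frac{3h}4\Big].
\]
We have $\tau\leq\nu/h$ on $(0,h)$, $\tau\geq\nu/(4h)$ on $I$, and $\rho=0$ outside $I$. So \eqref{rho} holds for $0<\mu\leq\mu_0$, where $\mu_0\leq\min\{\nu,\delta/2\}$ is structural. The number $\mu$ is fixed in Step 4. Given $\mu$, put
\[
\sigma=\min\{\mu,\theta_\mu\},\qquad\theta=\min\{\theta_{\delta/2},\theta_\mu\},
\]
and assume $h\leq\sigma$.

Below, $C$ is structural and \emph{independent of $\mu$}, while $N$ may depend on $\mu$. The symbol $\mathcal R$ stands for any quantity bounded by
\[
e^{N/\ell}\big(e^{N/h}\varepsilon^{2\theta}+e^{\mu/h}\big).
\]
We shall compare the three finite integrals
\begin{gather*}
J=\int_Ie^{2\rho}\|\bu\|^2dt,\qquad Y=\int_{-h}^he^{2\rho}\|W\|^2dt,\\
Z=\int_I\int_{\{0<d\leq\delta/2\}}e^{2\rho}\Big(1+\frac dh\Big)^4|W|^2\,dx\,dt .
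\end{gather*}

\emph{Step 2: $Z\leq CY+\mathcal R$.} Put $\mathcal W=|W|^2+h^2|\nabla W|^2$. Let $\zeta$ be a fixed smooth function of $(d/h,t/h)$ which equals $1$ when $d\geq2h$ and $t\geq0$, and vanishes when $d\leq h$ or $t\leq-h/2$. Multiply $W_t=\Delta W$ by $\zeta^2e^{2\rho}W$, and also by $\zeta^2W$, and integrate. Since $|\rho'|\leq h^{-2}$, we obtain the Caccioppoli inequalities
\begin{equation}\label{cacc}
\int_0^h\int_{\{d\geq2h\}}e^{2\rho}\,\mathcal W\leq CY,\qquad\int_0^h\int_{\{d\geq2h\}}\mathcal W\leq C .
\end{equation}
If $\Omega$ is unbounded, one first inserts a cutoff in $|x|/R$ and lets $R\to\infty$.

Let $\chi=\chi_1(\tau d)\chi_2(d)\chi_3(t/h)$, where the $\chi_i$ are smooth, take values in $[0,1]$, and satisfy
\begin{itemize}
\item $\chi_1=0$ on $(-\infty,2K]$ and $\chi_1=1$ on $[3K,\infty)$;
\item $\chi_2=1$ on $(-\infty,\delta/2]$ and $\chi_2=0$ on $[3\delta/4,\infty)$;
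\item $\chi_3\in C_0^\infty(0,1)$, $\chi_3=1$ on $[\sigma,1-\sigma]$ and $|\chi_3'|\leq2/\sigma$.
\end{itemize}
The support of $\chi$ lies in $Q$ and in $Q_0=\{2h\leq d<\delta,\ 0<t<h\}$. On $Q_0$ we have $|\Delta d|\leq C/h$ and $\tau'd\leq h^{-2}$. Since $h\leq\sigma$, it follows that
\[
h|\nabla\chi|+h^2|\chi_t|+h^2|\Delta\chi|\leq C,\qquad|(\p_t-\Delta)(\chi W)|^2\leq Ch^{-4}\mathcal W .
\]
Moreover, $(\p_t-\Delta)(\chi W)$ vanishes outside the union of the following subsets of $Q_0$:
\begin{align*}
Q_1&=\{\tau d\leq3K\},&Q_3&=\{t<\sigma h\}\cup\{t>(1-\sigma)h,\ d\leq\mu\},\\
Q_2&=\{d>\delta/2\},&Q_4&=\{t>(1-\sigma)h,\ d>\mu\}.
\end{align*}
On $Q_0$ we have $d^{-2}e^{2\tau d+2\rho}\leq e^{2\Phi}\leq h^{-2}e^{4\tau d+2\rho}$. Apply \eqref{carl} to the entries of $\chi W$. A cutoff in $|x|/R$ again justifies this, because the weights are bounded on $Q_0$ and \eqref{cacc} holds. We get
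\begin{equation}\label{applied}
h^6\iint\tau^2d^{-4}e^{2\tau d+2\rho}\chi^2|W|^2\leq C\sum_{i=1}^4\iint_{Q_i}e^{4\tau d+2\rho}\,\mathcal W .
\end{equation}

We estimate the four integrals on the right. Note that $4\tau d+2\rho\leq6\nu/h$ on $Q_0$, and that $6\nu\leq2\theta_{\delta/2}\leq2$.
\begin{itemize}
\item The integral over $Q_1$ is at most $Ce^{12K}Y$, by \eqref{cacc}.
\item By Lemma~\ref{interior} with $s=\delta/2$, the integral over $Q_2$ is at most
\[
e^{6\nu/h}e^{N/\ell}\big(\varepsilon^{2\theta}+e^{-2\theta_{\delta/2}/h}\big)=\mathcal R .
\]
\item On $Q_3$ we have $\rho=0$ and $4\tau d\leq4\nu\mu/h\leq\mu/h$. By \eqref{cacc}, the integral is at most $Ce^{\mu/h}=\mathcal R$.
\item On $Q_4$ we have $t_2-t<\sigma h\leq\theta_\mu h$. By Lemma~\ref{interior} with $s=\mu$, the integral is at most $e^{6\nu/h}e^{N/\ell}(\varepsilon^{2\theta}+e^{-2/h})=\mathcal R$.
\end{itemize}
Now let $t\in I$ and $d\leq\delta/2$, and put $z=\tau d$. Then $d/h\leq4z/\nu$. If $z\geq3K$, then $\chi=1$ and
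\[
h^6\tau^2d^{-4}e^{2\tau d}=(h\tau)^6z^{-4}e^{2z}\geq C^{-1}(1+d/h)^4 .
\]
If $z<3K$, then $1+d/h\leq C$, so this part of $Z$ is at most $CY$. Thus \eqref{applied} gives
\begin{equation}\label{ZY}
Z\leq CY+\mathcal R .
\end{equation}

\emph{Step 3: $J\leq Ch^2Z+\mathcal R$.} Let $t\in I$, and let $\varphi\in C^\infty_{0,\sigma}(\Omega_{\delta/2})$ with $\|\varphi\|\leq1$. By \eqref{weak} and \eqref{vort},
\[
(\bu(t),\varphi)=(\bu(h),\varphi)-\sum_{i,j}\int_t^h(\p_iW_{ij},\varphi_j)\,dr .
\]
Hence Lemma~\ref{interior} gives
\[
|(\bu(t),\varphi)|+\|W(t)\|_{L^2(\Omega_{\delta/2})}\leq e^{N/\ell}\big(\varepsilon^\theta+e^{-\theta_{\delta/2}/h}\big).
\]
Since $\int_0^\infty(1+r/h)^{-2}dr=h$, we also have
\[
\int_0^{\delta/2}\|W(t)\|_{L^2(\Omega_r)}dr\leq h\Big\|\Big(1+\frac dh\Big)^2W(t)\Big\|_{L^2(\{0<d\leq\delta/2\})}+\|W(t)\|_{L^2(\Omega_{\delta/2})}.
\]
Insert these bounds in \eqref{rec1} with $s=\delta/2$. Square, multiply by $e^{2\rho}$ and integrate over $I$. As $\rho\leq\theta_{\delta/2}/h$, we find
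\begin{equation}\label{JZ}
J\leq Ch^2Z+\mathcal R .
\end{equation}

\emph{Step 4: the energy.} By \eqref{energy}, the continuous function
\[
t\mapsto\|\bu(t)\|^2+\int_{-h}^t\big(\kappa\|W\|^2-2b\|\bu\|^2\big)\,dr
\]
is nonincreasing. Integrating $e^{2\rho}$ against its differential, and then by parts, gives
\begin{equation}\label{YJ}
\kappa Y\leq\|\bu(-h)\|^2+2\int_{-h}^h(\rho'+b)e^{2\rho}\|\bu\|^2dt\leq C+C\big(\mu h^{-2}+1\big)J .
\end{equation}
From \eqref{ZY}, \eqref{JZ} and \eqref{YJ},
\[
J\leq C_*(\mu+h^2)J+\mathcal R,
\]
where $C_*$ does not depend on $\mu$. Fix $\mu\leq\mu_0$ with $C_*\mu\leq1/4$, and then $h_0\leq\sigma$ with $C_*h_0^2\leq1/4$. It follows that $J\leq\mathcal R$.

On the other hand, $\rho=\mu/h$ on $[3h/8,5h/8]$, and $\|\bu(t)\|\geq e^{-b}\|\bu(h)\|$ there. So $J\geq\frac h4e^{2\mu/h-2b}\|\bu(h)\|^2$. Since $h^{-1}\leq Ne^{\mu/(2h)}$, \eqref{keyest} follows.
\end{proof}

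\begin{proof}[\bf Proof of Theorem~\ref{main}]
$(i)$ By continuity we may assume $t_2<T$. We may also assume $\ell=t_2-t_1\leq1$: otherwise use the interval $[t_2-1,t_2]$ and the monotonicity of $e^{-bt}\|\bu(t)\|$. If $\bu(t_1)=0$, then $\bu(t_2)=0$. So let $\|\bu(t_1)\|=1$ and $\varepsilon=\|\bu(t_2)\|_{L^q(\omega)}$. The case $\varepsilon\geq1$ is trivial, because $\|\bu(t_2)\|\leq e^b$. Thus we may assume \eqref{norm} and $\varepsilon<1$.

For $h>\min\{h_0,\ell/2\}$ we have $1/h\leq N/\ell$. Hence, after increasing $N$, \eqref{keyest} holds for all $h>0$. If $\varepsilon=0$, let $h\to0$. Otherwise choose $h$ so that $e^{-(N+\mu/2)/h}=\varepsilon^{2\theta}$. Then
\[
\|\bu(t_2)\|^2\leq2e^{N/\ell}\varepsilon^{2\alpha},\qquad\alpha=\frac{\theta\mu}{2N+\mu},
\]
which is \eqref{interp} with a new $N$.

$(ii)$ Let $N,\alpha$ be as in $(i)$, and put $\varrho=1-\alpha/2$. Choose $T=l_0>l_1>\cdots>0$ with $|E\cap(0,l_j)|=\varrho^j|E|$. Set
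\[
e_j=(1-\varrho)\varrho^j|E|,\qquad E_j=E\cap(l_{j+1}+e_j/2,\,l_j),
\]
so that the $E_j$ are disjoint and $|E_j|\geq e_j/2$. Put $y_j=e^{-bl_j}\|\bu(l_j)\|$ and $O_j=\int_{E_j}\|\bu(t)\|_{L^q(D_t)}dt$. We may assume that each $O_j$ is finite. For $t\in E_j$, monotonicity and $(i)$ on $[l_{j+1},t]$ give
\[
y_j\leq e^{-bt}\|\bu(t)\|\leq\big(Ne^{2N/e_j}\|\bu(t)\|_{L^q(D_t)}\big)^\alpha y_{j+1}^{1-\alpha}.
\]
Raise this to the power $1/\alpha$ and average over $E_j$. With $N'=2N+2$ we get $y_j\leq(Ne^{N'/e_j}O_j)^\alpha y_{j+1}^{1-\alpha}$.

Define $N''>0$ by $N''\big(1-(1-\alpha)/\varrho\big)=\alpha N'$, and put $z_j=e^{-N''/e_j}y_j$. Then
\[
z_j\leq(NO_j)^\alpha z_{j+1}^{1-\alpha}\leq NO_j+z_{j+1}.
\]
Since $z_j\to0$, summation gives $z_0\leq N\sum_jO_j$. This is \eqref{obs}.
\end{proof}

We turn to necessity. Because the pressure acts at a distance, we cannot rely on Gaussian bounds as one does for the heat equation. We choose instead initial data for which the relevant fluxes through a shell vanish.

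\begin{lemma}\label{escape}
Let $A$ be as in Theorem~\ref{equiv}, and suppose that $\omega$ is not thick. Then there are $\Lambda_0>0$ and $\varphi_k\in C^\infty_{0,\sigma}(\Omega)$, with $\|\varphi_k\|=1$ and $\mathfrak a(\varphi_k,\varphi_k)=\Lambda_0$, such that
\[
\|g(A)\varphi_k\|_{L^2(\omega)}\to0\quad\text{as }k\to\infty
\]
for every continuous function $g$ on $[0,\infty)$ that tends to $0$ at infinity.
\end{lemma}
\begin{proof}
\emph{Step 1: a shell with few cells.} Each cell has $\dist_\Omega$-diameter at most $4r_0\leq1$. It meets at most $N_1$ cells, itself included, with $N_1$ geometric. For $x\in\Omega$ and $R\geq2$, let $\mathcal N_x(R)$ be the number of cells contained in $\mathcal B(x,R)$. Then $1\leq\mathcal N_x(R)\leq NR^n$.

Fix an integer $k\geq1$ and put $R_j=2+j(k+2)$. Choose $J$ so large that $(1+\frac1{2kN_1})^J>NR_J^n$. Since $\omega$ is not thick, there is $x\in\Omega$ with $|\omega\cap\mathcal B(x,R_J)|\leq1/k$. By the choice of $J$, some $R=R_j$ with $j<J$ satisfies
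\begin{equation}\label{folner}
\mathcal N_x(R+k+2)-\mathcal N_x(R)\leq\frac{\mathcal N_x(R)}{2kN_1}.
\end{equation}
Let $\chi=\min\{1,(\dist_\Omega(x,\cdot)-R)_+/k\}$. Then $|\nabla\chi|\leq1/k$, and $\nabla\chi=0$ outside the shell $\Sigma=\{R\leq\dist_\Omega(x,\cdot)\leq R+k\}$. A cell that meets $\Sigma$ is contained in $\mathcal B(x,R+k+2)$ but not in $\mathcal B(x,R)$. By \eqref{folner}, $\Sigma$ can be split into at most $\mathcal N_x(R)/(2kN_1)$ disjoint measurable sets $\Sigma_i\subset U_i$.

\emph{Step 2: the datum.} There are at least $\mathcal N_x(R)/N_1$ pairwise disjoint cells in $\mathcal B(x,R)$. Place in each of them a translate of a fixed nonzero field $\psi\in C^\infty_{0,\sigma}(B_{r_0/8}(0))$. For $\varphi$ in the span of these translates, put $\bu_j=(1+A)^{-j}\varphi$, and impose
\begin{equation}\label{flux}
\int_{\Sigma_i}\bu_j\cdot\nabla(\chi^2)\,dx=0\qquad\text{for all $i$ and }1\leq j\leq k .
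\end{equation}
These are at most $\mathcal N_x(R)/(2N_1)$ linear conditions, fewer than the dimension of the span. So they have a solution $\varphi=\varphi_k$ of norm one. As the translates have disjoint supports, $\mathfrak a(\varphi_k,\varphi_k)=\Lambda_0:=\|\nabla\psi\|^2_{L^2}/\|\psi\|^2_{L^2}$.

\emph{Step 3: little mass crosses the shell.} For $j\geq1$ the spectral theorem gives $\|\bu_j\|^2+\mathfrak a(\bu_j,\bu_j)\leq1$. Let $1\leq j\leq k$. By \eqref{flux} we can apply Bogovskii's lemma in each $U_i$ and add the results. This gives $\bz_j\in H_0^1(\Omega)$ with
\[
\dv\bz_j=\bu_j\cdot\nabla(\chi^2),\qquad\|\bz_j\|_{H^1}\leq N/k .
\]
We claim that $\bv=\chi^2\bu_j-\bz_j$ belongs to $\mathcal V$. Only $\bv\in L^2_\sigma(\Omega)$ needs a proof. Let $p\in H^1_{loc}(\Omega)$ with $\nabla p\in L^2(\Omega)$. By Poincar\'e's inequality $p\in H^1(U_i)$ for each cell, so $(1-\chi^2)p\in H^1(\Omega)$. Then
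\[
0=\big(\bu_j,\nabla((1-\chi^2)p)\big)=\big((1-\chi^2)\bu_j,\nabla p\big)-\int_\Omega p\dv\bz_j=(\bu_j-\bv,\nabla p).
\]
Hence $\bu_j-\bv\in L^2_\sigma(\Omega)$, which proves the claim.

We may therefore write $\mathfrak a(\bu_j,\bv)+(\bu_j,\bv)=(\bu_{j-1},\bv)$. The boundary term in $\mathfrak a(\bu_j,\bv)$, if present, is $\int_{\p\Omega}\beta\chi^2|\bu_j|^2\geq0$. Also $\|\D\bv-\chi^2\D\bu_j\|\leq N/k$. Thus $\mathfrak a(\bu_j,\bv)\geq-N/k$, and
\[
\|\chi\bu_j\|^2\leq(\chi\bu_{j-1},\chi\bu_j)+\frac Nk,\quad\text{so that}\quad\|\chi\bu_j\|^2\leq\|\chi\bu_{j-1}\|^2+\frac{2N}k .
\]
Since $\chi\varphi_k=0$, we get $\|\chi\bu_j\|^2\leq2Nj/k$ for $0\leq j\leq k$.

\emph{Step 4: conclusion.} The set $S=\omega\cap\{\chi<1\}$ has measure at most $1/k$. We have $\|\bu_j\|+\|\rot\bu_j\|\leq N$, using \eqref{korn} in the Navier case. Let $0<s<s_0$. By \eqref{rec2}, $\|\bu_j\|^2_{L^2(\Omega\setminus\Omega_s)}\leq Ns$.

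Let $\zeta$ be a smooth function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The divergence and the vorticity of $\zeta(d/s)\bu_j$ have norm at most $N/s$ in $L^2(\R^n)$. So this field has norm at most $N/s$ in $H^1(\R^n)\subset L^{2n/(n-1)}(\R^n)$. H\"older's inequality on $S\cap\Omega_s$ now gives
\[
\|(1+A)^{-j}\varphi_k\|_{L^2(\omega)}\leq N\Big(\sqrt{j/k}+\sqrt s+s^{-1}k^{-1/(2n)}\Big),\qquad0\leq j\leq k .
\]
Let $k\to\infty$ and then $s\to0$. This proves the lemma for $g(\lambda)=(1+\lambda)^{-j}$. By Weierstrass' theorem, every admissible $g$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$, and the general case follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{equiv}]
$(a)\Rightarrow(b)$. For $t_2-t_1\leq1$, use Proposition~\ref{laws}$(i)$ and Theorem~\ref{main}$(i)$. For longer intervals, use $[t_2-1,t_2]$ and $\|e^{-tA}\|\leq1$.

$(b)\Rightarrow(d)$. The proof of Theorem~\ref{main}$(ii)$ uses only \eqref{interp} and the monotonicity of $e^{-bt}\|\bu(t)\|$. Here both hold with $b=0$.

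$(d)\Rightarrow(e)$. Take $E=(0,T)$ and use the Cauchy--Schwarz inequality.

$(b)\Rightarrow(c)$. Apply $(b)$ on $[0,t]$ to $\bu_0=e^{tA}\bv$. Since $\|\bu_0\|\leq e^{t\Lambda}\|\bv\|$, we get $\|\bv\|\leq Ne^{N/t+t\Lambda/\alpha}\|\bv\|_{L^2(\omega)}$. Take $t=(1+\sqrt\Lambda)^{-1}$.

These arguments also give the stated dependence of the constants. Finally, suppose that $\omega$ is not thick, and take $\varphi_k$ from Lemma~\ref{escape}. The spectral measure of $\varphi_k$ is a probability measure with mean $\Lambda_0$. By Jensen's inequality, $\|e^{-TA}\varphi_k\|\geq e^{-T\Lambda_0}$. But $\int_0^T\|e^{-tA}\varphi_k\|^2_{L^2(\omega)}dt\to0$ by dominated convergence. So $(e)$ fails.

Let $g$ be continuous, equal to $1$ on $[0,2\Lambda_0]$ and to $0$ on $[3\Lambda_0,\infty)$. Markov's inequality gives $\|g(A)\varphi_k\|^2\geq1/2$, while $\|g(A)\varphi_k\|_{L^2(\omega)}\to0$. So $(c)$ fails too.
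\end{proof}

\section{Applications}

In this section $\Omega$ satisfies (H) and $A$ is as in Theorem~\ref{equiv}. Let $\mathbb P$ be the orthogonal projection of $L^2(\Omega)$ onto $L^2_\sigma(\Omega)$. The Stokes flow with initial state $\bu_0\in L^2_\sigma(\Omega)$ and a force $\bff$ acting in $\omega$ is
\[
\bu(t;\bff)=e^{-tA}\bu_0+\int_0^te^{-(t-s)A}\,\mathbb P\big(\chi_\omega\bff(s)\big)\,ds .
\]
The arguments below are the standard ones, used also in \cite{Wa,PW,LZ}.

\subsection{Null Controllability from Thick Sets}

\begin{corollary}\label{null}
Let $\omega$ be $(\gamma,L)$-thick, and let $E\subset(0,T)$ have positive measure. For each $\bu_0$ there is a control $\bff$, vanishing outside $\omega\times E$, such that $\bu(T;\bff)=0$ and
\[
\|\bff\|_{L^\infty(0,T;L^2(\Omega))}\leq Ne^{N/|E|}\|\bu_0\|,\qquad N=N(n,a,m,\gamma,L).
\]
Conversely, let $\omega$ be measurable. If for some $T$ every $\bu_0$ admits $\bff\in L^2(\Omega\times(0,T))$ with $\bu(T;\bff)=0$, then $\omega$ is thick.
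\end{corollary}
\begin{proof}
The equality $\bu(T;\bff)=0$ means that
\begin{equation}\label{dual}
\int_0^T\big(\bff(t),\chi_\omega e^{-(T-t)A}\bv\big)\,dt=-(\bu_0,e^{-TA}\bv)\quad\text{for all }\bv\in L^2_\sigma(\Omega).
\end{equation}
Apply Theorem~\ref{equiv}$(d)$ to the set $T-E$. It shows that the right side of \eqref{dual} is a well-defined linear functional of $e^{-(T-\cdot)A}\bv|_{\omega\times E}\in L^1(E;L^2(\omega))$, of norm at most $Ne^{N/|E|}\|\bu_0\|$. A Hahn--Banach extension is represented by some $\bff\in L^\infty(E;L^2(\omega))$. Extended by zero, this is the required control.

For the converse, consider the fields $e^{-TA}\bv$ with $\int_0^T\|e^{-tA}\bv\|^2_{L^2(\omega)}dt\leq1$. By \eqref{dual} they form a weakly bounded set, hence a bounded one. This is property $(e)$ of Theorem~\ref{equiv}.
\end{proof}

\subsection{The Bang-bang Property of Time Optimal Controls}

For $\bu_0\neq0$ and $M>0$, let $T_M$ be the infimum of the times $t$ such that $\bu(t;\bff)=0$ for some $\bff$ with $\|\bff\|_{L^\infty(0,\infty;L^2(\omega))}\leq M$.

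\begin{corollary}
If $\omega$ is thick, then $0<T_M<\infty$ and the infimum is attained. The optimal control is unique on $\omega\times(0,T_M)$, and $\|\bff(t)\|_{L^2(\omega)}=M$ for a.e.\ $t\in(0,T_M)$.
\end{corollary}
\begin{proof}
For $j=1,\dots,k$, use Corollary~\ref{null} to steer $e^{-(j-1)A}\bu_0/k$ to zero during $(j-1,j)$. The concatenated control steers $\bu_0$ to zero at time $k$, and its norm is at most $N\|\bu_0\|/k$. So $T_M<\infty$. By weak-$*$ compactness there is an optimal control $\bff$. Since $\bu_0\neq0$, we have $T_M>0$.

Suppose that $\|\bff(t)\|_{L^2(\omega)}\leq M-\epsilon$ on a set $E\subset(0,T_M)$ with $|E|>0$, for some $\epsilon>0$. Let $0<\eta<|E|/2$. Corollary~\ref{null} gives a control $\mathbf g$, acting only when $t+\eta\in E$, which steers $\bu_0-\bu(\eta;\bff)$ to zero at time $T_M-\eta$. Its norm is at most $Ne^{2N/|E|}\|\bu_0-\bu(\eta;\bff)\|$, which is less than $\epsilon$ for small $\eta$. Then $\bff(\cdot+\eta)+\mathbf g$ is admissible and steers $\bu_0$ to zero at time $T_M-\eta$, a contradiction.

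The mean of two optimal controls is optimal, so it also has norm $M$ at a.e.\ time. Strict convexity of the norm of $L^2(\omega)$ gives uniqueness.
\end{proof}

\section{Appendix}

\begin{proof}[\bf Proof of Lemma~\ref{geom}]
Let $\psi\in C_0^\infty(B_1(0))$ be nonnegative with integral one, and put
\[
G(x,s)=\int F(x-sz/2)\psi(z)\,dz,\qquad s\in\R .
\]
Then $G$ is $C^1$, $|\p_sG|\leq1/2$, $|\nabla_xG|\leq1$ and $|\nabla_xG(x,s)-\nabla F(x)|\leq m(|s|)$. For $s>0$, each first derivative of $G$ has the form $\int\nabla F(y)\cdot s^{-n}k((x-y)/s)\,dy$ with $k\in C_0^\infty(B_1(0);\R^n)$. All derivatives of this kernel in $(x,s)$ have integral zero in $y$. So after differentiating we may replace $\nabla F(y)$ by $\nabla F(y)-\nabla F(x)$. This gives
\begin{equation}\label{G}
|D^j_{x,s}G(x,s)|\leq Ns^{1-j}m(s),\qquad j=2,3,4 .
\end{equation}
Let $d(x)$ be the unique solution of $d=G(x,d)$. Then $|d-F|\leq|d|/2$, so $d$ and $F$ have the same sign. By the implicit function theorem, $d\in C^1(\R^n)\cap C^\infty(\Omega)$ and
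\[
\nabla d=\frac{\nabla_xG(x,d)}{1-\p_sG(x,d)},\qquad|\nabla d|\leq2 .
\]
Differentiating this identity and using \eqref{G}, we obtain successively the bounds for $D^2d$, $D^3d$ and $D^4d$ on $\{0<d\leq1\}$.

Choose $s_0\leq a/4$ with $m(s_0)\leq a/4$, and let $X=4a^{-2}\nabla_xG(\cdot,s_0)$. By \eqref{G}, $|X|+|DX|\leq N$. On $\{0\leq d\leq s_0\}$ we have $|F|\leq a$, hence $|\nabla F|\geq a$. Both $\nabla_xG(x,s_0)$ and $\nabla_xG(x,d)$ are within $|\nabla F|/4$ of $\nabla F$ there. Hence
\[
X\cdot\nabla d\geq\frac4{a^2}\cdot\frac23\cdot\frac7{16}|\nabla F|^2\geq1\quad\text{on }\{0\leq d\leq s_0\}.
\]
This proves $(ii)$ and the lower bound for $|\nabla d|$ in $(i)$.

For $(iii)$, let $S=B_R(x)\cap(\Omega\setminus\Omega_s)$. By $(ii)$, $\Theta_{js}(\Omega)\subset\Omega_s$ for every integer $j\geq1$. So the sets $\Theta_{js}(S)$, $0\leq j\leq1/s$, are pairwise disjoint. They lie in $B_{R+N}(x)$, and each has measure at least $|S|/N$. This gives $(iii)$.

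For $(iv)$, take $r_0\leq a/4$ with $m(r_0)\leq a/32$, and a maximal $r_0/2$-separated set $\{x_i\}\subset\Omega$. The cells then cover $\Omega$. If $B_{r_0}(x_i)\subset\Omega$, the cell is a ball. Otherwise $0<F(x_i)\leq r_0$, so $\nabla F(x_i)=\lambda e$ with $|e|=1$ and $\lambda\geq a$. On $B_{r_0}(x_i)$ we have $|\nabla F-\lambda e|\leq\lambda/32$. Hence $F(z)\geq\lambda r_0/4$ for $z\in B_{r_0/8}(x_i+r_0e/2)$. For such $z$, $y\in U_i$ and $t\in[0,1]$,
\[
F(y+t(z-y))\geq(1-t)F(y)+tF(z)-t\lambda r_0/8>0 .
\]
Thus $U_i$ is star-shaped with respect to that ball.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{analytic}]
Balls written without a center are centered at $y$. The local $L^2$--$L^\infty$ estimate for the heat equation gives $|W|\leq N\ell^{-(n+2)/4}M\leq e^{N/\ell}M$ on $B_{2.9r}\times[t_1+\ell/4,t_2]$. Every solution $w$ of the heat equation satisfies
\[
|\nabla w(x,t)|\leq N\varrho^{-1}\sup\{|w|:B_\varrho(x)\times(t-\varrho^2,t]\}.
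\]
Apply this $k\geq1$ times with $\varrho=\min\{r/(4k),\sqrt{\ell/(4k)}\}$. We have $1/\varrho\leq N(k+1/\ell)$ and $(k+1/\ell)^k\leq k^ke^{1/\ell}$. Therefore
\begin{equation}\label{Wan}
|D^kW|\leq(Nk)^ke^{N/\ell}M\quad\text{on }B_{2.6r}\times[t_2-\ell/2,t_2].
\end{equation}
By \eqref{vort}, \eqref{Wan} and the interior estimate for Poisson's equation, $|\bu(t_2)|\leq e^{N/\ell}M$ on $B_{2.5r}$.

Now fix $k\geq1$, put $\varrho=r/(2k)$, and let $a_j$ be the supremum of $|D^j\bu(t_2)|$ on $B_{2.5r-j\varrho}$. The gradient estimate
\[
|\nabla v(x)|\leq N\varrho^{-1}\sup_{B_\varrho(x)}|v|+N\varrho\sup_{B_\varrho(x)}|\Delta v|,
\]
together with \eqref{vort} and \eqref{Wan}, gives $a_{j+1}\leq Nk\,a_j+(Nk)^{j+1}e^{N/\ell}M$ for $j<k$. Hence $a_k\leq(k+1)(Nk)^ke^{N/\ell}M$. Since $k^k\leq e^kk!$, the lemma follows.
\end{proof}

\end{document}
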